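# Guaranteed Revenue per Arm when Arms Compete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study revenue guarantees in a bandit problem where helping one arm hurts the others. In each round the learner gives a *boost* to each of $K$ arms and observes noisy revenues, whose means are unknown Lipschitz functions of the whole boost vector. We assume that arms are substitutes and that an arm's own boost weakly dominates the others. We need no parametric model, convexity, lower bound on slopes, safe policy or feasibility margin. On every feasible instance, one algorithm keeps three per-round metrics at $\widetilde{\mathcal O}(K\sqrt T)$: the shortfall of each arm, the overpayment of each boosted arm, and the regret for an objective that is nonincreasing in the boosts. A second algorithm keeps the first two bounds and has polylogarithmic violation when the unknown margin is positive. Removing either structural assumption raises the worst-case violation to $\Omega(T^{2/3})$ or more. The main tool turns any deterministic $q$-query solver for max-norm nonexpansive fixed points into a learner with *cumulative* residual $\widetilde{\mathcal O}(q\sqrt T)$ under noise.

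## 1 INTRODUCTION

### 1.1 Preliminaries

Baudry et al. (2024) asked how a learner can secure a minimum revenue $\lambda_k$ for each arm, round after round, without a safe policy or a feasibility margin. In their model, an arm played with probability $p_k$ earns $p_k\mu_k$. Each guarantee therefore reduces to estimating one number, $\lambda_k/\mu_k$.

**Motivation** A content platform often supports a creator by raising its score in a ranking system. The resulting revenue depends on the users, on the errors of the scoring model, and on the support given to every other creator. The platform thus faces an unknown nonconvex map in dimension $K$, for which generic methods have rates that approach $T$ as $K$ grows. We show that the rate $\sqrt T$ survives, because one feature of the original problem remains: each guarantee has its own control.

**Setting and notation** At each step $t\le T$ the learner selects boosts $x_t\in[0,1]^K$, possibly at random. It observes $r_t=f(x_t)+\eta_t$, where $f=(f_0,\dots,f_K):[0,1]^K\to[0,1]^{K+1}$ is unknown. For $k\in[K]$, $f_k$ is the mean revenue of arm $k$, which has a known guarantee $\lambda_k\in[0,1]$. The function $f_0$ is the platform's objective, for instance the revenue of content that has no guarantee.

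The history $\mathcal H_{t-1}$ includes past coin tosses. We write $\|\cdot\|$ for the max norm, $\operatorname{clip}$ for projection onto $[-1,1]$, and $C,c$ for positive absolute constants that may change between lines.

**Assumption 1** (Noise and regularity). *Given $\mathcal H_{t-1}$ and $x_t$, each coordinate of $\eta_t$ is centered and 1-sub-Gaussian. Each $f_k$ is $L$-Lipschitz for $\|\cdot\|$. The learner knows $L\ge1$ and $T$.*

**Assumption 2** (Competition).

*(i) Substitutes: for $0\le k\le K$, $f_k$ is nonincreasing in $x_j$ for every $j\in[K]\setminus\{k\}$.*

*(ii) Own-boost dominance: for $k\in[K]$, if $x_k-y_k=\|x-y\|$ then $f_k(x)\ge f_k(y)$.*

For smooth $f$, condition (ii) reads $\partial_kf_k\ge\sum_{j\ne k}|\partial_jf_k|$. Equality and flat regions are allowed. Section 4.1 verifies both assumptions for ranking systems with arbitrary contexts.

With the convention $x_0=y_0=0$, Assumption 2 says that the most promoted arm does not lose. For $0\le k\le K$,

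$$x_k-y_k=\max_{0\le j\le K}(x_j-y_j)\quad\Longrightarrow\quad f_k(x)\ge f_k(y).\tag{1}$$

For $k=0$ this is (i). For $k\ge1$, (i) and (ii) give $f_k(x)\ge f_k(x\vee y)\ge f_k(y)$.

**Definition 1** (Feasibility gap). *Let $\rho=\max_x\min_{k\in[K]}(f_k(x)-\lambda_k)$. The instance is **feasible** if $\rho\ge0$. In that case, $\mathrm{OPT}=\max\{f_0(x):f_k(x)\ge\lambda_k\ \forall k\in[K]\}$.*

**Evaluation** As in Baudry et al. (2024), errors in different rounds do not cancel, and the learner's randomization within a round is averaged. Let $f_{k,t}=\mathbb E[f_k(x_t)\mid\mathcal H_{t-1}]$.

**Definition 2.** *The per-round regret, violation and surplus are*

$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\mathrm{OPT}-f_{0,t})_+,\qquad \mathcal V_T=\sum_{k=1}^K\mathbb E\sum_{t=1}^T(\lambda_k-f_{k,t})_+,$$

$$\mathcal S_T=\sum_{k=1}^K\mathbb E\sum_{t=1}^T\mathbb I(x_{k,t}>0)\,(f_k(x_t)-\lambda_k)_+ .$$

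The surplus charges the learner for boosting an arm beyond its guarantee. It is the counterpart, in units of revenue, of the excess-regret of Baudry et al. (2024).

### 1.2 Comparison with the Literature

Per-round $\widetilde{\mathcal O}(\sqrt T)$ guarantees are known for independent arms (Baudry et al., 2024), finitely many contexts (Ben Yahmed et al., 2025) and linear constraints (Gangrade et al., 2024). General contextual methods rely on a regression class that can be learned (Slivkins et al., 2023; Sarkar and Sinha, 2026; Pandit et al., 2026). When the response is the gradient of a convex potential, convex optimization applies (Roth et al., 2016). Our class is nonparametric and need not have such a potential. Treating it as a Lipschitz bandit leads to the rate $T^{(K+1)/(K+2)}$ (Kleinberg et al., 2008).

Conditions like (1) are classical in power control (Yates, 1995) and are tied to max-norm nonexpansive maps (Crandall and Tartar, 1980). Stochastic approximation is fast for strict contractions, with constants that diverge as the modulus tends to one (Wainwright, 2019). For nonexpansive maps, Bravo and Contreras (2024) reach residual $\varepsilon$ with $\widetilde{\mathcal O}(\varepsilon^{-5})$ noisy evaluations; see also Diakonikolas (2026). These results concern the final point. Even $\varepsilon^{-2}$ evaluations would give only $T^{2/3}$ by exploring and then committing. To our knowledge, no cumulative $\sqrt T$ bound with polynomial dependence on the dimension was known for these maps.

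The closest technical work is the noiseless solver of Chen et al. (2024, 2025), which we use as a black box. We also borrow the following ideas.

- Confining a recursive call to a box determined by earlier answers comes from decomposition theorems for fixed points (Fearnley et al., 2022; Chen et al., 2026). Those recursions split coordinates, whereas ours splits accuracy levels.
- Recursive regularization appears in convex optimization (Allen-Zhu, 2018).
- Proposition 2 uses vanishing-discount and Collatz–Wielandt arguments from nonlinear Perron–Frobenius theory (see Gaubert and Gunawardena, 2004).
- Mixing with a safe action is standard in safe bandits (Pacchiano et al., 2021).

### 1.3 Outline and Contributions

We introduce *Friction Covering* (FC) and *Safe Friction Covering* (SFC). Their guarantees, Theorems 1 and 2, are summarized in Table 1. The constant $L$ enters only through logarithms.

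Table 1: Bounds for feasible instances under Assumptions 1 and 2, up to logarithmic factors.

| ALG. | $\mathcal V_T$, per arm | $\mathcal S_T$, per arm | $\mathcal R_T$ |
|---|---|---|---|
| FC | $K\sqrt T$ | $K\sqrt T$ | $K\sqrt T$ |
| SFC | $K\sqrt T\wedge K^2/\rho$ | $K\sqrt T$ | $K\sqrt T/\rho$ |

Theorem 3 shows that the exponent $1/2$ is optimal and that it requires both parts of Assumption 2. It also shows that FC must randomize: a deterministic policy has regret or violation $\Omega(T^{3/5})$. Theorem 4 extends the $\sqrt T$ rate to the cumulative residual of any max-norm nonexpansive self-map of a cube.

## 2 ALGORITHMS

**Base solver** An *$(n,\varepsilon,q)$-solver* is a deterministic algorithm with exact query access to a nonexpansive map $F:[0,1]^n\to[0,1]^n$. It makes at most $q$ queries, and its last query $p$ satisfies $\|F(p)-p\|\le\varepsilon$. Such solvers exist with $q=\mathcal O(n^2\log(1/\varepsilon))$ (Chen et al., 2024, Corollary 1). The journal version improves this to $q=\mathcal O(n\log(1/\varepsilon))$ (Chen et al., 2025).

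We fix an $(n,\varepsilon_0,q)$-solver and set

$$n=K+1,\qquad \varepsilon_0=\frac{1}{2^{21}LT^4},\qquad \Lambda=2\log(2nT^2),\qquad W=q\Lambda.\tag{2}$$

With the second solver, $W=\mathcal O(K\log^2(2KLT))$. We assume $T\ge W^2$, since otherwise every policy satisfies our upper bounds.

An *evaluation* of length $N$ plays one point $N$ times and averages the observations. It is *accurate* if every coordinate of the average is within $\sqrt{\Lambda/N}$ of its mean.

**From signs to a solution** Our first routine runs the solver on a box $B=\prod_kB_k\subset[0,1]^n$ using only labels, which may be mutually inconsistent.

> **Algorithm 1** `Bracket`$(B,\delta)$
>
> Run the solver. At its $i$-th query:
>
> 1. Project the query onto $B$, obtaining $x^i$. Ask for a label, *low* or *high*, for each coordinate.
> 2. Let $v_k^i$ be the projection onto $B_k$ of $x_k^i+\delta/2$ if $k$ is low, and of $x^i_k-\delta/2$ if $k$ is high.
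> 3. Answer $F^i$, where $F_k^i$ is the projection of $v^i_k$ onto
> $$I^i_k=B_k\cap\bigcap_{i'<i}\big[F_k^{i'}-\|x^i-x^{i'}\|,\ F_k^{i'}+\|x^i-x^{i'}\|\big].$$

**Friction** Let $d_k(x,y)=\|x-y\|-(x_k-y_k)\ge0$. We call $H:[0,1]^n\to[-1,1]^n$ *$\ell$-dominant* if, for all $x,y,k$,

$$H_k(y)\le H_k(x)+\ell\,d_k(x,y),\tag{3}$$

and moreover $H_k(x)\le0$ when $x_k=0$ and $H_k(x)\ge0$ when $x_k=1$. We seek a point where $\|H\|$ is of order $a$, and each sample costs the value of $\|H\|$ at the sampled point.

The difficulty is that a query may have one coordinate of size $a$, whose label needs $a^{-2}$ samples, and another of size one. Sampling at this query costs $a^{-2}$, while a $\sqrt T$ bound allows only about $a^{-1}$.

We therefore sample at a different point, which is held to the query by a bounded friction force. Coordinates with a large residual slip until the residual drops to the friction level, and the direction of slipping determines their label. Finding this point is a problem of the same kind at an accuracy $\kappa$ times coarser. It is about $\kappa$ times cheaper, so the recursion converges if $\kappa$ exceeds the number of queries.

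Given $a\in(0,1]$, define

$$\kappa=64q,\qquad a_j=\kappa^ja,\qquad \delta_j=\frac{4a}{\ell\kappa^j},\qquad \varphi_j(s)=4a_j\operatorname{clip}(s/\delta_j).$$

> **Algorithm 2** `Settle`$(j,w,B)$
>
> If $a_j\ge2$, return the projection of $w$ onto $B$.
>
> Otherwise run `Bracket`$(B,\delta_{j+1})$. To label its $i$-th point $x^i$:
>
> 1. Set $B^i=\{y\in B:\|y-y^{i'}\|\le\|x^i-x^{i'}\|\ \ \forall i'<i\}$.
> 2. Set $y^i=$ `Settle`$(j+1,x^i,B^i)$.
> 3. Estimate $H(y^i)$ by $\widehat H$, using an evaluation of length $\lceil4\Lambda/a_j^2\rceil$. This is a *level-$j$* evaluation.
> 4. Label $k$ low if $\widehat H_k+\varphi_j(y^i_k-w_k)<0$, and high otherwise.
>
> Return the last $y^i$.

**Target allocation** Given targets $\tau\in[-1,2]^{K+1}$, set

$$g_0=(f_0-\tau_0)\wedge0,\qquad g_k=f_k-\tau_k\ \ (k\in[K]),\qquad \gamma=\max_x\min_{0\le k\le K}g_k(x)\le0.$$

We call $x$ *$b$-balanced* if

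$$f_k(x)\ge\tau_k+\gamma-b\ \text{ for }0\le k\le K,\qquad f_k(x)\le\tau_k+\gamma+b\ \text{ whenever }x_k>0 .$$

To find balanced points, we give the objective a boost of its own. For $X\in\mathbb R^{K+1}$ let

$$m(X)=X_0\vee\max_{k\in[K]}(X_k-1),\qquad \pi_k(X)=(X_k-m(X))_+ .$$

Then $\pi_0=0$, and we view $\pi(X)$ as a point of $[0,1]^K$. Define

$$G_k(X)=g_k(\pi(X))-L\,(m(X)-X_k)_+,\qquad H_k(\xi)=\operatorname{clip}\big(G_k(X)+aX_k\big),\tag{4}$$

where $\xi\in[0,1]^{K+1}$ and $X_k=(4\xi_k-2)/a$. We estimate $H(\xi)$ by playing $\pi(X)$ and substituting the empirical means in (4). This substitution does not increase the estimation error.

> **Algorithm 3** `Balance`$(\tau,\alpha)$
>
> Set $a=\alpha/11$ and $\ell=8L/a$. Run `Settle`$(0,0,[0,1]^n)$ on the map (4). Give each play of a level-$j$ evaluation the *tag* $b=21a_{j+1}$.
>
> With $X$ corresponding to the output, return $\pi(X)$ and $\widehat\gamma=-a\,m(X)$.

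**Algorithms** FC keeps an anchor $z$ that slightly under-serves the boosted arms, and so earns at least $\mathrm{OPT}$. The anchor's extra reward pays for exploration.

> **Algorithm 4** Friction Covering (FC)
>
> Set $z=0$. For $\alpha=\frac14,\frac18,\dots$:
>
> 1. Play $z$ for $\lceil W^2/\alpha^2\rceil$ rounds. Let $\widehat v$ be the estimate of $f_0(z)$, projected onto $[0,1]$. These rounds have *budget* $\beta_t=10\alpha$.
> 2. For $D=\alpha,2\alpha,4\alpha,\dots,1$:
>    - Run `Balance`$(\tau,\alpha)$ with $\tau_0=(\widehat v-D)_+$ and $\tau_k=\lambda_k-2\alpha$.
>    - In each round, toss a fair coin. On heads, make the requested play. On tails, play $z$ and leave the request pending. If the request has tag $b$, the round has budget $\beta_t=11b$.
>    - If the call returns $\widehat\gamma\ge-\alpha$, or if $D=1$, replace $z$ by its output and move to the next $\alpha$.

SFC first looks for a point that serves every arm with a small margin. It then uses that point to cover the budget of each round of FC.

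> **Algorithm 5** Safe Friction Covering (SFC)
>
> **Stage 1.** For $\alpha=\frac14,\frac18,\dots$, run `Balance`$(\tau,\alpha)$ with $\tau_0=0$ and $\tau_k=\lambda_k+4\alpha$, obtaining $(s,\widehat\gamma)$. If $\widehat\gamma\ge-\alpha$, set $\sigma=\alpha$ and go to Stage 2. Otherwise play $s$ for $\lceil W^2/\alpha^2\rceil$ rounds.
>
> **Stage 2.** Start FC. When its next round has budget $\beta_t$, execute that round with probability $p_t=\sigma/(\sigma+\beta_t)$. Otherwise play $s$.

## 3 THEORETICAL RESULTS

### 3.1 Auxiliary Results

The following two results are proved in Appendix A. Their accuracy claims hold as long as all evaluations completed so far are accurate. Their counting claims hold always.

**Proposition 1** (Friction). *Let $H$ be $\ell$-dominant, $a\in(0,1]$ and $\varepsilon_0\le a^2/(128q\ell)$. Then `Settle`$(0,0,[0,1]^n)$ returns a point with $\|H\|\le5a$, and every level-$j$ evaluation takes place at a point with $\|H\|\le5a_{j+1}$. The numbers $N_j$ of plays at level $j$ satisfy $\sum_jN_ja_{j+1}\le Cq^2\Lambda/a$.*

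**Proposition 2** (Balanced plays). *Let Assumptions 1 and 2 hold, and let $\alpha\in[1/T,1]$ and $\tau\in[-1,2]^{K+1}$. Every point requested by `Balance`$(\tau,\alpha)$ with tag $b$ is $b$-balanced. The output is $\alpha$-balanced, and $|\widehat\gamma-\gamma|\le\alpha$. Each tag is at least $\alpha$, and the tags sum to at most $Cq^2\Lambda/\alpha$.*

### 3.2 Upper Bounds on $\mathcal V_T$, $\mathcal S_T$ and $\mathcal R_T$

Recall that we may take $W=\mathcal O(K\log^2(2KLT))$.

**Theorem 1** (Upper bounds for FC). *Under Assumptions 1 and 2, on every feasible instance, FC satisfies*

$$\mathcal R_T\le CW\sqrt T,\qquad \mathcal V_T+\mathcal S_T\le CKW\sqrt T .$$

*Each arm contributes at most $CW\sqrt T$ to the second bound.*

**Theorem 2** (Upper bounds for SFC). *Under Assumptions 1 and 2, on every feasible instance and without knowing $\rho$, SFC satisfies*

$$\mathcal V_T\le CK\Big(W\sqrt T\wedge\frac{W^2}{\rho}\Big),\qquad \mathcal S_T\le CKW\sqrt T,\qquad \mathcal R_T\le\frac{CW\sqrt T}{\rho},$$

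*with $1/0=\infty$. The first two bounds hold for each arm without the factor $K$.*

Like the algorithm SPOC of Baudry et al. (2024), SFC has violation of order $\sqrt T\wedge\rho^{-1}$, here up to factors in $K$ and logarithms. Its surplus bound involves neither $\rho$ nor the inverse of a slope.

**Remark 1** (Unfeasible instances). Proposition 2 does not require feasibility. If $\rho<0$, run `Balance`$((0,\lambda),W/\sqrt T)$ and then repeat its output. Here $\gamma=\rho$. Each arm then has violation and surplus $\mathcal O(W\sqrt T)$ relative to $\lambda_k+\rho$, the smallest uniform relaxation that can be met.

### 3.3 Lower Bounds

**Theorem 3** (Lower bounds). *Let the noise be standard Gaussian and $L=3$. For every policy and every large enough $T$, each statement below holds on some feasible instance satisfying Assumption 1.*

*(a) $K=1$, Assumption 2 holds, and $\mathcal V_T+(\mathcal R_T\wedge\mathcal S_T)\ge c\sqrt T$.*

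*(b) $K=2$, Assumption 2(i) holds, each $f_k$ with $k\ge1$ is nondecreasing in $x_k$, and $\mathcal V_T\ge cT^{2/3}$.*

*(c) $K\ge2$ is arbitrary, Assumption 2(ii) holds, and $\mathcal V_T\ge cT^{K/(K+1)}$.*

*(d) $K=1$, Assumption 2 holds, and $\mathcal V_T+\mathbb E\sum_t(\mathrm{OPT}-f_0(x_t))_+\ge cT^{3/5}$.*

For a deterministic policy, the quantity in (d) equals $\mathcal V_T+\mathcal R_T$.

## 4 PRACTICAL RESULTS

### 4.1 Examples and Computation

**Independent arms** Fix $A\ge1$. Let $w_k=e^{A(x_k-1)}$ and play arm $k$ with probability $p_k=w_k/(1\vee\sum_jw_j)$. Take $f_k=p_k\mu_k$, with rewards in $[0,1]$, and let $f_0=1-\sum_kp_k$ be the probability left for other uses. Both assumptions hold with $L=2A$. This represents the target allocations of Baudry et al. (2024) when all $\lambda_k\ge e^{-A}$. Their bounds are sharper in this special case.

**Ranking with arbitrary contexts** Contexts $\omega$ are i.i.d. from an unknown law on any space. Items without a guarantee have fixed, context-dependent scores. Arm $k$ has score $s_k(\omega)+Ax_k+\zeta U_k$, where the $U_k$ are independent and uniform on $[0,1]$, and $\zeta>0$. The mean revenue of an item is any function of $\omega$ and of the set of items ranked above it, nonincreasing in that set. This includes top-$m$ display, decreasing position weights and cascade models.

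Let $f_0$ be the revenue of the items without a guarantee, and let all observed revenues lie in $[0,1]$. Raising one boost can only enlarge the set above any other item, which gives Assumption 2(i). If $x_k-y_k=\|x-y\|$, the set above $k$ can only shrink from $y$ to $x$, which gives 2(ii). Comparing the laws of the scores in total variation gives $L\le1\vee KA/\zeta$.

The scores may be arbitrarily misspecified, and $\zeta$ may be polynomially small in $T$. Our bounds do not depend on the context space.

**Surplus and total revenue** Suppose the system shows the item $k\in\{0,\dots,K\}$ maximizing $e^{Ax_k}\mu_k(\omega)$, where $\mu_k(\omega)$ is its true mean revenue. Any contextual policy, with revenues $(v_k)$, then satisfies $\sum_ke^{Ax_k}v_k\le\sum_ke^{Ax_k}f_k(x)$. If that policy meets the guarantees,

$$\sum_{k=0}^Kv_k-\sum_{k=0}^Kf_k(x)\le\sum_{k=1}^K(e^{Ax_k}-1)(f_k(x)-\lambda_k).$$

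In such a system, $e^A\mathcal S_T$ bounds the per-round regret in total revenue against all feasible contextual policies.

**Computation** Each round advances $\mathcal O(\log T)$ copies of the solver and uses $\mathrm{poly}(K,q,\log T)$ other arithmetic operations. The solvers of Chen et al. (2024, 2025) take exponential time. Any deterministic solver running in time $\mathrm{poly}(n,\log(1/\varepsilon))$ would make both $W$ and the work per round polynomial in $K$ and $\log(LT)$. A solver for contractions suffices (Chen et al., 2024, Observation 1).

Soleymani and Farina (2026) give a quasipolynomial contraction algorithm, and a polynomial-time one due to OpenAI is reported in arXiv:2612.42286. We have not verified these preprints, and our theorems do not depend on them.

### 4.2 General Nonexpansive Maps

Proposition 1 does not use substitutes. It applies, for example, to Bellman and Shapley operators that preserve a cube, with no dependence on a discount factor.

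**Theorem 4** (Cumulative fixed-point residual). *Let $F:[0,1]^n\to[0,1]^n$ be unknown and nonexpansive in the max norm. Suppose that playing $x_t$ reveals $F(x_t)$ plus noise as in Assumption 1. Define $W$ by (2) with $L=1$. Then a deterministic policy that knows $T$ achieves*

$$\mathbb E\sum_{t=1}^T\|F(x_t)-x_t\|\le CW\sqrt T,$$

*where we may take $W=\mathcal O(n\log^2(2nT))$.*

## CONCLUSION

Per-round revenue guarantees remain attainable at rate $\sqrt T$ under nonparametric competition, provided that the most promoted arm does not lose. The learner never estimates the whole revenue map.

Several questions remain. We do not know the optimal power of $K$, and we prove no analogue of the constant excess-regret available for independent arms. Our regret is measured against the best feasible boost vector, for an objective that is nonincreasing in the boosts. Learning the scores together with the boosts is a natural next step.

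## A TECHNICAL LEMMAS

**Lemma 1** (Concentration). *With probability at least $1-1/T$, all evaluations completed by time $T$ are accurate.*

*Proof.* The point and length of an evaluation are fixed when it starts. Whether a round belongs to it is decided before the noise is drawn. The sub-Gaussian martingale bound therefore gives failure probability at most $2e^{-\Lambda/2}=1/(nT^2)$ per coordinate. At most $T$ evaluations receive a sample, and a union bound concludes. □

Rounds that follow an inaccurate evaluation thus add at most one to $\mathcal R_T$, and at most one per arm to $\mathcal V_T$ and $\mathcal S_T$. We disregard these rounds in Appendix B.

**Lemma 2** (Bracketing). *Let $B=\prod_k[l_k,u_k]$ and $\delta\ge4\varepsilon_0$. For arbitrary labels, `Bracket`$(B,\delta)$ is well defined and asks about at most $q$ points. Its last point $z$ satisfies, for every $k$:*

1. *either $z_k\le l_k+\delta$, or some $x^i$ with $k$ labelled low has $d_k(x^i,z)\le\delta$;*
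2. *either $z_k\ge u_k-\delta$, or some $x^i$ with $k$ labelled high has $d_k(z,x^i)\le\delta$.*

*Proof.* By induction, the answers lie in $B$ and satisfy $\|F^i-F^{i'}\|\le\|x^i-x^{i'}\|$. The intervals defining the next $I_k^i$ therefore meet pairwise, so their intersection is nonempty.

Let $\Pi$ denote projection. Every finite transcript agrees with the nonexpansive self-map of the cube whose $k$-th coordinate is

$$p\mapsto\Pi_{B_k}\Big(\min_i\big(F_k^i+\|\Pi_Bp-x^i\|\big)\Big)$$

(McShane, 1934). Hence the solver stops within $q$ queries, and its last answer is within $\delta/4$ of its last query. That answer lies in $B$, so it is also within $\delta/4$ of $z$.

Fix $k$ and consider the 1-Lipschitz function

$$\Phi(x)=\max\Big\{l_k,\ \ x_k-\tfrac\delta2,\ \ \max_{i:\ k\text{ low at }x^i}\big(x_k^i+\tfrac\delta2-\|x-x^i\|\big)\Big\}.$$

We claim that $F_k^i\le\Phi(x^i)$ for all $i$. By construction, $v_k^i\le\Phi(x^i)$. By induction and the Lipschitz property, the left endpoint of $I_k^i$ is also at most $\Phi(x^i)$. The projection $F^i_k$ is at most the larger of these two numbers, which proves the claim.

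It follows that $\Phi(z)\ge z_k-\delta/4$. The middle term of $\Phi(z)$ is smaller than this, so the first or the last term attains the maximum. This gives statement 1. Statement 2 is symmetric. □

**Proof of Proposition 1.**

*Step 1: the recursion is well defined.* Each call returns a point of its box. Within a call, we therefore have $y^i\in B$ and

$$\|y^i-y^{i'}\|\le\|x^i-x^{i'}\|.\tag{5}$$

In each coordinate, the intervals defining the next $B^i$ meet pairwise, so $B^i$ is a nonempty box. If $a_j<2$, then

$$\delta_{j+1}=\frac{4a^2}{\ell\kappa a_j}>\frac{a^2}{32q\ell}\ge4\varepsilon_0,$$

so Lemma 2 applies.

*Step 2: the inductive claim.* For a call `Settle`$(j,w,B)$, write

$$h_k(y)=H_k(y)+\varphi_j(y_k-w_k).$$

Say that the call is *$e$-inward* if, for every $k$, $h_k\le e$ on the lower $k$-face of $B$ and $h_k\ge-e$ on its upper $k$-face. We prove the following by downward induction on $j$.

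> **Claim.** If the call is $e$-inward with $e\in[a_j/2,a_j]$, its output $y$ satisfies $\|h(y)\|\le e+a_j/(2q)$.

Suppose first that $a_j\ge2$, so that $e\ge1$. If $y_k=w_k$, then $|h_k(y)|\le1$. If $y_k>w_k$, then $y$ lies on the lower $k$-face, and $-1\le H_k(y)\le h_k(y)\le e$. The case $y_k<w_k$ is symmetric.

From now on let $a_j<2$ and $\delta=\delta_{j+1}$.

*Step 3: the inner calls are inward.* Let

$$h_k^i(y)=H_k(y)+\varphi_{j+1}(y_k-x_k^i),\qquad e_i=\frac{a_{j+1}}2\Big(1+\frac{i-1}q\Big).$$

We show by induction on $i\le q$ that the $i$-th inner call is $e_i$-inward. The Claim at level $j+1$ then gives

$$\|h^i(y^i)\|\le e_{i+1}\le a_{j+1}.\tag{6}$$

Let $y$ lie on the lower $k$-face of $B^i$. There are two cases.

- The point $y$ lies on the lower $k$-face of $B$. Then $H_k(y)\le e+4a_j\le5a_j$ and $y_k\le x_k^i$. Hence $h_k^i(y)\le5a_j\le e_i$.
- We have $y_k=y_k^{i'}-\|x^i-x^{i'}\|$ for some $i'<i$. Since $y\in B^i$, this gives $d_k(y^{i'},y)=0$, so $H_k(y)\le H_k(y^{i'})$ by (3). Also $y_k-x_k^i\le y_k^{i'}-x_k^{i'}$. As $\varphi_{j+1}$ is nondecreasing, $h_k^i(y)\le h_k^{i'}(y^{i'})\le e_{i'+1}\le e_i$.

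Upper faces are symmetric, so (6) holds. In particular, $\|H(y^i)\|\le5a_{j+1}$.

*Step 4: slipping determines the sign.* If $y_k^i\ge x_k^i+\delta$, the friction term in (6) equals $4a_{j+1}$, so $H_k(y^i)\le-3a_{j+1}$. Since $|\varphi_j|\le4a_j$, this and the symmetric argument give

$$y_k^i\ge x_k^i+\delta\ \Rightarrow\ h_k(y^i)<-a_j,\qquad y_k^i\le x_k^i-\delta\ \Rightarrow\ h_k(y^i)>a_j.\tag{7}$$

*Step 5: proof of the Claim.* Let $z$ be the last point of `Bracket` and $y$ the corresponding output. Fix $k$. We bound $h_k(y)$ from above; the lower bound is symmetric. By (7), we may assume $y_k<z_k+\delta$.

We find $y'\in B$ with $h_k(y')\le e$ and $d_k(y',y)\le4\delta$. Lemma 2 leaves two cases.

- We have $z_k\le l_k+\delta$. Let $y'$ be $y$ with its $k$-th coordinate replaced by $l_k$. Then $h_k(y')\le e$ because the call is $e$-inward, and $d_k(y',y)=2(y_k-l_k)\le4\delta$.
- Some $x^i$ has $k$ labelled low and $d_k(x^i,z)\le\delta$. Take $y'=y^i$. Its evaluation was accurate, so $h_k(y^i)\le a_j/2\le e$. By (7), $y_k^i>x_k^i-\delta$. Using (5),
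$$d_k(y^i,y)\le\|x^i-z\|-(x_k^i-z_k)+2\delta\le3\delta .$$

The function $\varphi_j$ is nondecreasing, with Lipschitz constant $4a_j/\delta_j\ge\ell$. Since $(y_k-y'_k)_+\le d_k(y',y)$, the map $h$ satisfies (3) with constant $8a_j/\delta_j$. Therefore

$$h_k(y)\le e+\frac{32\,a_j\delta_{j+1}}{\delta_j}=e+\frac{a_j}{2q}.$$

This proves the Claim.

*Step 6: conclusion.* The initial call is $(a/2)$-inward, by the boundary signs of $H$ and $\varphi_0$. Its output has $\|h\|\le a$, hence $\|H\|\le5a$. Step 3 gives the bound at all evaluated points.

There are at most $q^{j+1}$ evaluations at level $j$. Each has length at most $8\Lambda/a_j^2$, because $a_j<2$. Thus

$$\sum_jN_ja_{j+1}\le\frac{8q\kappa\Lambda}{a}\sum_{j\ge0}\Big(\frac q\kappa\Big)^j\le\frac{Cq^2\Lambda}{a}.\qquad\square$$

**Lemma 3** (Lifting). *Under Assumptions 1 and 2, for all $X,Y\in\mathbb R^{K+1}$ and $0\le k\le K$,*

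$$G_k(Y)\le G_k(X)+L\Big(\max_j(X_j-Y_j)-(X_k-Y_k)\Big).\tag{8}$$

*Proof.* Take $x,y\in[0,1]^K$, and let $s=\max_{0\le j\le K}(x_j-y_j)\ge0$ and $d=x_k-y_k$. We first show that

$$f_k(y)\le f_k(x)+L(s-d).\tag{9}$$

If $d\ge0$, set $x'_j=x_j\wedge(y_j+d)$ for all $j$. If $d<0$, set $x'_k=y_k$ and $x'_j=x_j\wedge y_j$ for $j\ne k$. In both cases $x'$ lies in the cube, $\|x-x'\|\le s-d$, and (1) gives $f_k(x')\ge f_k(y)$. This proves (9), which then also holds for $g_k$.

Both sides of (8) are unchanged when a constant is added to all coordinates of $X$, or of $Y$. We may thus assume $m(X)=m(Y)=0$. Then $S=\max_j(X_j-Y_j)\ge m(X)-m(Y)=0$.

The points $x=\pi(X)=X_+$ and $y=\pi(Y)=Y_+$ satisfy $\max_j(x_j-y_j)\le S$. Moreover, $G_k(X)=g_k(x)+L(X_k-x_k)$, and likewise for $Y$. By (9),

$$G_k(Y)-G_k(X)\le L(S-x_k+y_k)+L(Y_k-y_k)-L(X_k-x_k)=L(S-X_k+Y_k).\qquad\square$$

**Proof of Proposition 2.**

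*The map (4) is $\ell$-dominant.* By Lemma 3, $G(X)+aX$ satisfies (3) in the variable $X$, with constant $L+a\le2L$. Clipping preserves this property, and passing to $\xi$ multiplies the constant by $4/a$.

If $\xi_k=1$, then $X_k=2/a$ is a largest coordinate of $X$. So (8) gives $G_k(X)\ge G_k(0)=g_k(0)\ge-2$, and $H_k(\xi)\ge0$. The face $\xi_k=0$ is symmetric.

Finally, $\alpha\ge1/T$ and $q\le T$ imply

$$\frac{a^2}{128q\ell}=\frac{\alpha^3}{1024\cdot11^3\,qL}\ge\varepsilon_0 .$$

Proposition 1 therefore applies.

*A small residual gives a balanced point.* Suppose $\|H(\xi)\|\le r<1$, so that clipping is inactive. Write $x=\pi(X)$, $v=-a\,m(X)$ and $u_k=(m(X)-X_k)_+$. Then $X_k=m(X)+x_k-u_k$, and

$$\big|g_k(x)-v+ax_k-(L+a)u_k\big|\le r .$$

Consequently,

$$g_k(x)\ge v-r-a\ \text{ for all }k,\qquad g_k(x)\le v+r\ \text{ whenever }u_k=0.\tag{10}$$

The first inequality gives $\gamma\ge v-r-a$.

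For the reverse bound, let $\theta$ attain $\gamma$ and set $\Theta=(0,\theta)$, so that $G(\Theta)=g(\theta)$. Let $k$ maximize $X_k-\Theta_k$. Since $\theta\in[0,1]^K$, we have $X_k\ge X_k-\Theta_k\ge m(X)$, so $u_k=0$. By (8) and (10),

$$\gamma\le G_k(\Theta)\le G_k(X)=g_k(x)\le v+r .$$

Thus $|v-\gamma|\le r+a$. Since $x_k>0$ implies $u_k=0$, (10) shows that $x$ is $(2r+a)$-balanced.

*Conclusion.* For the output, $r=5a<1$ and $2r+a=\alpha$. For a level-$j$ play, take $r=5a_{j+1}$. If $r<1$, the tag exceeds $2r+a$. If $r\ge1$, the tag exceeds 4, and every point is 4-balanced because $|g_k|\le2$. Each tag is at least $21a\ge\alpha$, and Proposition 1 bounds their sum. □

The last lemma is the usual hidden-region argument (see Kleinberg et al., 2008).

**Lemma 4** (Hidden region). *Consider mean functions $f^0,\dots,f^M$ with standard Gaussian noise, and disjoint sets $U_1,\dots,U_M$. Suppose that for each $i\ge1$:*

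- *$f^i=f^0$ outside $U_i$, and $\|f^i-f^0\|_2\le\varepsilon$ everywhere;*
- *$f_k^i\le\lambda_k$ everywhere for $k\in[K]$, and $\sum_{k\in[K]}(\lambda_k-f_k^i)\ge\varepsilon$ outside $U_i$.*

*If $M\ge4\vee\varepsilon^2T$, every policy has $\mathcal V_T\ge\varepsilon T/4$ on some $f^i$ with $i\ge1$.*

*Proof.* Let $N_i$ count the plays in $U_i$, and choose $i$ with $\mathbb E_0N_i\le T/M$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\varepsilon^2T/(2M)\le1/2$. Pinsker's inequality gives $\mathbb E_iN_i\le T/4+T/2$. Since $f_k^i\le\lambda_k$, the positive parts in $\mathcal V_T$ can be removed. Hence $\mathcal V_T\ge\varepsilon(T-\mathbb E_iN_i)\ge\varepsilon T/4$. □

## B PROOF OF THEOREMS 1–4

### B.1 Proof of Theorem 1

Step 2 of FC starts only after Step 1 is complete. It therefore uses only accuracies $\alpha\ge W/\sqrt T$, for which Proposition 2 applies.

**The anchor** We show that at the start of phase $\alpha$,

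$$f_k(z)\ge\lambda_k-10\alpha\ \text{ for }k\in[K],\qquad f_k(z)<\lambda_k\ \text{ whenever }z_k>0.\tag{11}$$

This holds for $z=0$ and $\alpha=1/4$.

A call with $\tau_0\le\mathrm{OPT}$ has $\gamma=0$, and hence returns $\widehat\gamma\ge-\alpha$. This applies when $D=1$, since then $\tau_0=0$. So every call that ends a phase has $\widehat\gamma\ge-\alpha$, and thus $-2\alpha\le\gamma\le0$. Its output $z'$ is $\alpha$-balanced. Therefore $f_k(z')\ge\lambda_k-5\alpha$ for all $k\in[K]$, and $f_k(z')\le\lambda_k-\alpha$ if $z'_k>0$. This is (11) for phase $\alpha/2$.

Let $\theta$ be any feasible point. If $\max_k(z_k-\theta_k)>0$, a maximizing $k$ has $z_k>0$, and (1) gives $f_k(z)\ge f_k(\theta)\ge\lambda_k$. This contradicts (11). Hence $z\le\theta$, and

$$\Gamma:=f_0(z)-\mathrm{OPT}\ge0 .$$

**Each round stays within its budget** We show that the regret of round $t$, and each arm's violation and surplus in that round, are at most $\beta_t$. In Step 1 this follows from (11) and $\Gamma\ge0$.

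In Step 2, $|\widehat v-f_0(z)|\le\alpha$. Evaluating $g$ at $z$ gives $\gamma\ge-8\alpha$. A value $D$ is rejected only if $\widehat v-D>\mathrm{OPT}$, which implies $D<\Gamma+\alpha$. Every value tried thus satisfies $D\le2\Gamma+2\alpha$, and

$$\tau_0\ge\mathrm{OPT}-\Gamma-3\alpha .$$

Let $x$ be a request with tag $b\ge\alpha$. By Proposition 2, each arm's shortfall at $x$ is at most $10\alpha+b\le11b$, and its surplus is at most $b$. The same bounds hold at $z$. Moreover, $f_0(x)\ge\mathrm{OPT}-\Gamma-11\alpha-b$. The fair coin cancels $\Gamma$:

$$\mathrm{OPT}-f_{0,t}=\mathrm{OPT}-\frac{f_0(x)+f_0(z)}2\le\frac{11\alpha+b}2\le\beta_t .$$

**Sum of the budgets** A phase with $\alpha\ge W/\sqrt T$ makes at most $1+\log_2T\le\Lambda$ calls to `Balance`. Its Step 1 budgets, together with the budgets of its rounds showing heads, sum to at most $CW^2/\alpha$. The budget of a round is fixed before its coin is tossed, so rounds showing tails contribute as much in expectation as rounds showing heads. Summing over these dyadic values of $\alpha$ gives $CW\sqrt T$.

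A phase with $\alpha<W/\sqrt T$ never leaves Step 1, and contributes at most $10\alpha T\le10W\sqrt T$. Hence

$$\mathbb E\sum_{t=1}^T\beta_t\le CW\sqrt T.\tag{12}$$

This count does not require accurate evaluations. Together with Lemma 1, it proves the theorem. □

### B.2 Proof of Theorem 2

**Stage 1** Here $\gamma=(\rho-4\alpha)\wedge0\in[-4\alpha,0]$. At a $b$-balanced point, each arm therefore has shortfall at most $b$ and surplus at most $4\alpha+b$.

Phase $\alpha$ is either the first phase or follows at least $W^2/(2\alpha)^2$ rounds. So $\alpha\ge W/(4\sqrt T)$. In both cases $\alpha\ge1/T$, and Proposition 2 applies. The phase lasts at most $CW^2/\alpha^2$ rounds. It contributes at most $CW^2/\alpha$ to each arm's violation and surplus.

If $\alpha\le\rho/4$, then $\gamma=0$ and the stage ends with this call. Every phase that starts thus has $\alpha\ge\rho/8$. Summing over the phases, each arm's violation and surplus in Stage 1 are at most

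$$C\big(W\sqrt T\wedge W^2/\rho\big).$$

The regret is at most the length of the stage, which is at most $T\wedge CW^2/\rho^2\le CW\sqrt T/\rho$.

**Stage 2** The last call of Stage 1 has $\gamma\ge-2\sigma$. Hence $f_k(s)\ge\lambda_k+\sigma$ for all $k\in[K]$, and each arm's surplus at $s$ is at most $5\sigma$.

By construction, $(1-p_t)\sigma=p_t\beta_t$. Appendix B.1 then gives

$$f_{k,t}-\lambda_k\ge-p_t\beta_t+(1-p_t)\sigma=0,$$

so there is no violation in Stage 2. The conditional expected surplus of each arm is at most

$$p_t\beta_t+5(1-p_t)\sigma=6p_t\beta_t .$$

Since $\sigma\ge\rho/8$ and $\rho\le1$, the regret of the round is at most

$$p_t\beta_t+(1-p_t)=p_t\beta_t(1+1/\sigma)\le9p_t\beta_t/\rho .$$

Finally, $\mathbb E\sum_tp_t\beta_t$ is the expected total budget of the rounds that FC executes. There are at most $T$ such rounds, so the count leading to (12) bounds it by $CW\sqrt T$. Adding the two stages and applying Lemma 1 concludes the proof. □

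### B.3 Proof of Theorem 3

Throughout, $\lambda_k=1/2$, and $\psi$ denotes projection onto $[-\varepsilon,0]$.

**(a)** Let $\varepsilon=1/(4\sqrt T)$, $f_0(x)=1-x$ and $f_1^\pm(x)=x/2+1/4\pm\varepsilon$. The least feasible boosts are $1/2\mp2\varepsilon$.

Let $N$ count the rounds with $\mathbb E[x_t\mid\mathcal H_{t-1}]\le1/2$. Under $f^-$, each such round has violation at least $\varepsilon$. Under $f^+$, each other round has regret and conditional expected surplus at least $\varepsilon$.

The divergence between the two laws is $2T\varepsilon^2=1/8$, so $|\mathbb E_+N-\mathbb E_-N|\le T/4$. Therefore

$$\mathcal V_T^-+(\mathcal R_T^+\wedge\mathcal S_T^+)\ge\varepsilon\,(\mathbb E_-N+T-\mathbb E_+N)\ge\tfrac3{16}\sqrt T .$$

**(b)** Let $\varepsilon=T^{-1/3}/16$, $M=\lfloor1/(4\varepsilon)\rfloor$ and $c_i=(4i-2)\varepsilon$. Define the nondecreasing functions

$$h_0(s)=s+2\varepsilon,\qquad h_i(s)=h_0(s)-(2\varepsilon-|s-c_i|)_+ .$$

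Take a constant objective and

$$f_1^i(x)=\tfrac12+\psi(x_1-h_i(x_2)),\qquad f_2^i(x)=\tfrac12+\psi(x_2-x_1).$$

These functions are 3-Lipschitz and have the required monotonicity. For $i\ge1$, the point $(c_i,c_i)$ is feasible.

Outside $U_i=\{|x_2-c_i|<2\varepsilon\}$, the two arguments of $\psi$ sum to $-2\varepsilon$, so the total shortfall is at least $\varepsilon$. Since $M\ge4\vee\varepsilon^2T$, Lemma 4 gives $\mathcal V_T\ge T^{2/3}/64$.

**(c)** Let $\varepsilon=T^{-1/(K+1)}/32$ and write $x_{-1}=(x_2,\dots,x_K)$. Pack $M=\lfloor1/(8\varepsilon)\rfloor^{K-1}$ disjoint open cubes of radius $4\varepsilon$, with centers $c_i$, into $[0,1]^{K-1}$. Set

$$f_1^0(x)=\tfrac12-\varepsilon+\tfrac14(x_1-1),\qquad f_1^i(x)=f_1^0(x)+\big(\varepsilon-\tfrac14\|x_{-1}-c_i\|\big)_+ ,$$

and let all other coordinates equal $1/2$.

The slope of $f_1^i$ in $x_1$ equals its Lipschitz constant in $x_{-1}$, so Assumption 2(ii) holds. The point $(1,c_i)$ is feasible. Since $M\ge4\vee\varepsilon^2T$, Lemma 4 with $U_i=\{\|x_{-1}-c_i\|<4\varepsilon\}$ gives $\mathcal V_T\ge T^{K/(K+1)}/128$.

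**(d)** Set

$$\varepsilon=\tfrac14T^{-2/5},\qquad N=\lfloor T^{4/5}\rfloor,\qquad M=\lceil16T^{1/5}\rceil,\qquad h=\frac1{2M},\qquad c_i=(2i-1)h .$$

For large $T$ we have $\varepsilon\le h$ and $N\le T/2$. Take $f_0(x)=1-x$ and $f_1^i(x)=1/2+\psi(x-c_i)$ for $i\in[M]$, so that $\mathrm{OPT}=1-c_i$. The reference instance has $f_1^0\equiv1/2-\varepsilon$.

Suppose that on every instance $i\in[M]$,

$$\mathcal V_T\le\frac{\varepsilon T}{16}\qquad\text{and}\qquad\mathbb E_i\sum_t(\mathrm{OPT}-f_0(x_t))_+\le\frac{hN}{16}.\tag{13}$$

We have $f_1^i\le\lambda_1$ everywhere, so each play with $x\le c_i-h$ adds $\varepsilon$ to the violation. Each play with $x\ge c_i+h$ adds at least $h$ to the second sum. By Markov's inequality, with $\mathbb P_i$-probability at least $3/4$, there are at most $T/2$ plays of the first kind and at most $N/2$ of the second.

In that case the following event $A_i$ occurs: among the first $N$ plays above $c_i-h$, at least $N/2$ lie in $(c_i-h,c_i+h)$.

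The event $A_i$ is determined by the history stopped at the $N$-th play above $c_i-h$, or at $T$ if that is earlier. The instances $f^i$ and $f^0$ differ only above $c_i-h$, and by at most $\varepsilon$. The stopped laws therefore have divergence at most $N\varepsilon^2/2\le1/32$. Pinsker's inequality gives $\mathbb P_0(A_i)\ge5/8$.

The $M$ windows are disjoint, so

$$T\ge M\cdot\frac N2\cdot\frac58>T,$$

a contradiction. Hence (13) fails for some $i$. Both of its thresholds are at least $cT^{3/5}$. □

### B.4 Proof of Theorem 4

Let $H(x)=x-F(x)$. It takes values in $[-1,1]^n$ and has the required boundary signs. Moreover,

$$H_k(y)-H_k(x)=F_k(x)-F_k(y)-(x_k-y_k)\le d_k(x,y),$$

so $H$ is 1-dominant.

The bound is trivial if $T<W^2$. Otherwise set $a=W/\sqrt T$, which satisfies $\varepsilon_0\le a^2/(128q)$. Run `Settle`$(0,0,[0,1]^n)$ and repeat its output until time $T$. By Proposition 1 and Lemma 1,

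$$\mathbb E\sum_{t=1}^T\|H(x_t)\|\le\frac{Cq^2\Lambda}{a}+5aT+1\le CW\sqrt T.\qquad\square$$
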